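# Critical bias input for retrieval of branching sequences in an associative memory model with common external input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how weak the bias input can be in the model of Katahira, Kawamura, Okanoya and Okada, in which a common external input triggers a transition and a bias input selects the branch. We treat the macroscopic dynamics with non-negative bias overlaps, a bias amplitude below the noise level, and linear gain $\gamma>1$. For small cross-correlation strength $\varepsilon$, we prove that an arbitrarily weak bias suffices at symmetric branching points, which include those of the original paper. This fails for other sequences. If the target pattern can be skipped, there is a positive critical bias below which no common input, of any amplitude or duration, retrieves it. As $\varepsilon\to0$, the largest critical bias over all sequences is $\gamma^{-(\ln(1+\sqrt2)+o(1))/\varepsilon}$. The upper bound is uniform in the number of patterns, and a sequence of four patterns attains the exponent.

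**Keywords:** branching sequence, critical bias, common external input, associative memory, lower bound

## 1. Introduction

Associative memory models store a fixed sequence by connecting each pattern to the next [1, 2]. Natural sequences often branch. The song of the Bengalese finch, for example, follows a finite-state syntax [3]. A network that produces such a sequence needs a signal that chooses among the continuations, and it is natural to ask how small this signal can be.

Aoyagi and Aoki [4] and Kawamura and Okada [5] showed that synchronous or common input can drive transitions along weak cross-correlation connections. Katahira et al. [6] extended this mechanism to branching sequences by adding a bias input correlated with the target. From a symmetry argument and numerical results for two sequences, they concluded that any bias able to break the symmetry between the branches is enough. Later work has built finite automata in attractor networks with structured inputs [7, 8], and has simulated the selection of sequences by coherent noise [9]. The recent theory of Betteti et al. [10] treats graphs with at most one successor per pattern and examines branching numerically. We know of no earlier bound on the bias needed in the model of ref. 6.

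In this paper we define the critical bias $b_c$ of a branch, optimized over all common inputs. Under the assumptions of §2, we prove three results for the macroscopic dynamics.

1. If another pattern *masks* the target, as happens when the target can be skipped, then $b_c\ge e^{-C/\varepsilon}>0$ (Theorem 1).
2. As $\varepsilon\to0$, every branch of every sequence has $b_c\le\gamma^{-(\ln(1+\sqrt2)-o(1))/\varepsilon}$. The constant $\ln(1+\sqrt2)$ cannot be improved (Theorem 2 and Corollary 1).
3. At a *symmetric* branching point, $b_c=0$ for small $\varepsilon$ (Theorem 3).

Our constructions use pulses of common input, an idea from refs. 5 and 6. They also use the fact that integrating a threshold map over its threshold gives a linear map, which underlies the evolving sets of Morris and Peres [11]. Lemma 6 adapts the stability analysis of mixed states by Amit, Gutfreund and Sompolinsky [12].

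The model is defined in §2. We prove the lower bound in §3 and construct the common inputs in §4. The last section gives conclusions.

## 2. Model

The model of ref. 6 consists of $N$ neurons, updated synchronously by
$$x_i^{t+1}=\operatorname{sgn}\Big(\sum_jJ_{ij}x_j^t+\zeta_i^t+\eta^t+cB_i^t\Big),\qquad J_{ij}=\frac1N\sum_{v,w=1}^p\xi_i^vA_{vw}\xi_j^w-\frac pN\delta_{ij}.$$
The $p$ patterns have independent fair components $\xi_i^w=\pm1$. The noise $\zeta_i^t$ is independent Gaussian with mean zero and variance $\sigma^2$, and $\eta^t$ is the common input. The bias input obeys $\operatorname{Prob}[B_i^t=\pm1]=(1\pm b_t\cdot\xi_i)/2$. As in the examples of ref. 6, the bias overlaps satisfy $b_t^w\ge0$ and $\|b_t\|\le1$. Throughout, $\|\cdot\|$ is the $\ell^1$ norm and $e_w$ is the $w$th unit vector.

A sequence is a directed graph without loops on the patterns. We put $P_{vw}=1/p_w$ if $w\to v$, where $p_w$ is the number of successors of $w$, and $P_{vw}=0$ otherwise. Then
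$$A=I+\varepsilon P,\qquad 0<\varepsilon\le1 .$$
Sequence A of ref. 6 has the edges $1\to2,3,4$. Sequence B adds $2\to5$, $3\to6$, $4\to7$, the edges $5,6,7\to8$, and $8\to1$.

For $N\to\infty$, the overlaps $m_t^w=N^{-1}\sum_i\xi_i^wx_i^t$ obey [6, §4.1]
$$m_{t+1}^w=\big\langle\xi^w\operatorname{sgn}(\xi\cdot a_t+\zeta+cB+\eta^t)\big\rangle,\qquad a_t=Am_t, \tag{1}$$
where the average is over $\xi$, $\zeta$ and $B$. All our results concern eq. (1). Bessel's inequality gives $\|m_t\|_2\le1$.

Let $E(u)=\operatorname{erf}(u/\sqrt2\sigma)$ and $\Phi(u)=[E(u+c)+E(u-c)]/2$. Then
$$\Phi'(u)=\gamma\, e^{-u^2/2\sigma^2}\cosh\frac{cu}{\sigma^2},\qquad \gamma=\sqrt{\frac2\pi}\,\frac{e^{-c^2/2\sigma^2}}{\sigma}.$$
**We fix $0<c<\sigma$ with $\gamma>1$.** The values $\sigma=0.1$ and $c=0.05$ of ref. 6 give $\gamma\approx7.04$. Under this assumption $\Phi'$ is strictly decreasing on $u>0$ and concave near $0$. Hence $\Phi$ has a unique positive fixed point $m_*$, the overlap of a retrieved pattern when $\varepsilon=0$ and $b_t=0$.

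### 2.1 Critical bias

Fix a branch $\nu\to\mu$ and start from $m_0=e_\nu$. The inputs *retrieve* $\mu$ if, for all large $t$,
$$\eta^t=0\quad\text{and}\quad m_t^\mu-\sum_{w\ne\mu}m_t^w\ge m_*/2 .$$
The *strength* of the bias is $\sup_t\|b_t\|$. The *critical bias* $b_c$ is the infimum of the strength over all inputs $(\eta^t,b_t)_{t\ge0}$ that retrieve $\mu$. The inputs may depend on the sequence and on the target.

Two structures will matter.

- The point $\nu$ is *symmetric* if all its successors have the same set of predecessors, and none of them is a predecessor of $\nu$.
- A pattern $\rho$ *masks* $\mu$ if every predecessor of $\mu$ is a predecessor of $\rho$, and $\rho$ has a further predecessor $\omega$ that can be reached from $\mu$. We write $\ell\ge0$ for the length of a shortest path from $\mu$ to $\omega$.

The case $\omega=\mu$ of masking describes a pattern that can be skipped on the way to $\rho$. We also define
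$$\tau_\mu=\inf\{\tau>0:\ (e^{\tau P})_{w\mu}\ge(e^{\tau P})_{\mu\mu}\text{ for some }w\ne\mu\}\in(0,\infty].$$

### 2.2 Effect of bias input

Let $G_\eta(a)$ be the right-hand side of eq. (1) for $b_t=0$, and let $G^0_\eta(a)$ be that for $c=0$. We can generate $B$ by copying $\xi^w$ with probability $b_t^w$ and tossing a fair coin otherwise. Therefore
$$m_{t+1}=(1-\|b_t\|)\,G_{\eta^t}(a_t)+\sum_wb_t^w\,G^0_{\eta^t}(a_t+ce_w). \tag{2}$$

Let $a\ge0$ and $g=G_\eta(a)$. Write $h_w$ and $h_{vw}$ for $\xi\cdot a$ with the indicated terms removed. Put $V_w=h_w+\zeta+cB$ and $V_{vw}=h_{vw}+\zeta+cB$, with $B$ fair. Averaging over one or two pattern components gives
$$g^w=\operatorname{Prob}[|V_w+\eta|<a^w]=\frac12\int_{-a^w}^{a^w}\langle\Phi'(h_w+\eta+u)\rangle\,du, \tag{3}$$
$$g^v\pm g^w=H(a^v\pm a^w),\qquad H(s)=\operatorname{Prob}[|V_{vw}+\eta|<s], \tag{4}$$
where $v\ne w$ and $a^v\ge a^w$. The same identities hold for $G^0_\eta$ with $c=0$. Thus the overlaps stay in $[0,1]$. Both maps preserve the order of the components, including ties, and both tend to zero as $\eta\to\infty$.

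Since $\Phi''$ is bounded, eq. (3) gives
$$\begin{gathered}\|G_\eta(a)\|\le\gamma\|a\|,\qquad \|G_\eta(a)-\Phi'(\eta)a\|\le K\|a\|^2,\\ \|G_\eta(a')-G_\eta(a)\|\le K(1+\|a\|)\|a'-a\|\end{gathered} \tag{5}$$
for $a,a'\ge0$. Here and below, $K$ depends only on $\sigma$ and $c$. The last bound also holds for $G^0_\eta$. Together with eq. (2) and $\|P\|\le1$, it yields the following continuity property.

**(C)** Over a bounded number of steps from a state of bounded norm, a trajectory with bias strength $b$ differs by $O(\varepsilon+b)$ from the one with $\varepsilon=b=0$. The bound is uniform in $p$, the sequence and the common input.

## 3. Lower bound on the bias input

### 3.1 Theory

The idea is that a lead of $\mu$ over a masking pattern grows at most by a factor $\gamma$ per step, apart from the bias. While the lead is small, the cross-correlation connections remove it within $O(1/\varepsilon)$ steps. The difficulty is that a large common input makes the dynamics nonlinear even at small overlaps. We first show that this nonlinearity gives the leader almost no help.

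**Lemma 1.** Let $a\ge0$, $a^\mu>a^\rho$ and $g=G_\eta(a)$. For every $\eta$ and every $w$,
$$\frac{g^w}{g^\mu-g^\rho}\ge e^{-4(a^\mu)^2/\sigma^2}\,\frac{\min(a^w,a^\mu)}{a^\mu-a^\rho}.$$

*Proof.* Put $\theta=e^{-2(a^\mu)^2/\sigma^2}$. Suppose $a^w<a^\mu$, and apply eq. (4) to the pair $\mu,w$. The variable $V_{\mu w}+\eta$ is a mixture of Gaussians of variance $\sigma^2$. Hence $e^{s^2/2\sigma^2}H'(s)$ is a positive combination of functions $\cosh(zs)$, and
$$H'(s')\ge\theta H'(s)\qquad(0\le s\le s'\le2a^\mu).$$
Let $\lambda_w=(g^\mu-g^w)/(a^\mu-a^w)$, which is the mean of $H'$ on $[0,a^\mu-a^w]$. Since $2g^w=H(a^\mu+a^w)-H(a^\mu-a^w)$, we get $g^w\ge\theta a^w\lambda_w$. Combining this with $g^\mu=g^w+(a^\mu-a^w)\lambda_w$ gives
$$g^\mu\ge\theta a^\mu\lambda_w,\qquad a^\mu g^w\ge\theta a^wg^\mu .$$
If instead $a^w\ge a^\mu$, then $g^w\ge g^\mu$. In both cases,
$$g^w\ge\theta\min(a^w,a^\mu)\,g^\mu/a^\mu\ge\theta^2\min(a^w,a^\mu)\,\lambda_\rho.\qquad\square$$

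From now on, let $\rho$ mask $\mu$, and let the bias strength be at most $b>0$. Put
$$\Delta_t=m_t^\mu-m_t^\rho,\qquad q_w=P_{\rho w}-P_{\mu w}.$$
Masking gives $q\ge0$ and $q_\omega\ge1/p$. Since $\nu\to\rho$, we have $\rho\ne\nu$ and $\Delta_0=0$. Also $a_t^\mu-a_t^\rho=\Delta_t-\varepsilon q\cdot m_t$.

With $g=G_{\eta^t}(a_t)$, eq. (2) gives
$$m_{t+1}\ge(1-\|b_t\|)\,g,\qquad \Delta_{t+1}-b\le(1-\|b_t\|)(g^\mu-g^\rho).$$
Suppose that $\Delta_{t+1}\ge2b$. Then $g^\mu>g^\rho$, so $a_t^\mu>a_t^\rho$ and $\Delta_t>0$. Write $u_t=m_t/\Delta_t$. Using $H'\le\gamma$ and Lemma 1, we obtain
$$\varepsilon q\cdot u_t<1,\qquad \Delta_{t+1}\le\gamma\Delta_t+b,\qquad u_{t+1}\ge\frac{\theta_t\,\mathcal T(u_t)}{1-\varepsilon q\cdot u_t}, \tag{6}$$
where
$$\mathcal T(y)^w=\min\{(Ay)^w,(Ay)^\mu\},\qquad \theta_t=\Big(1-\frac b{\Delta_{t+1}}\Big)e^{-4(a_t^\mu)^2/\sigma^2}.$$
The common input no longer appears. The map $\mathcal T$ is monotone and positively homogeneous. Since $a^\mu_t\le p$, we have $\theta_t\ge\theta_*:=\frac12e^{-4p^2/\sigma^2}$.

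**Lemma 2.** If $\Delta_{t+1},\dots,\Delta_{t+p+1}\ge2b$, then $a_t^\mu\le\Lambda\Delta_t$, where $\Lambda=(p/\theta_*\varepsilon)^{\ell+1}$.

*Proof.* Take a path $\mu=w_0\to\dots\to w_\ell=\omega$, where $\ell\le p-1$. Put $z_j=\min(u^{w_j}_{t+1+j},u^\mu_{t+1+j})$. The last inequality in (6) gives $z_0\ge\theta_*a_t^\mu/\Delta_t$ and $z_{j+1}\ge\theta_*(\varepsilon/p)z_j$. The first gives $z_\ell<p/\varepsilon$. $\square$

Define the comparison sequence $y_0=e_\mu$, $y_{j+1}=\mathcal T(y_j)$. It is non-decreasing, because $y_1\ge y_0$.

**Lemma 3.** Suppose that $\varepsilon\sum_{j<n}q\cdot y_j\ge1+\delta$, with $0<\delta\le1$. Put
$$r=\min\Big(\frac{m_*}2,\frac{\sigma}{4\Lambda}\sqrt{\frac\delta n}\Big),\qquad d=\frac r2\,\gamma^{-n-p},\qquad b=d\min\Big(\gamma-1,\frac\delta{4n}\Big).$$
For every common input and every bias of strength at most $b$, we have $\Delta_t<r$ for all $t$. In particular, $b_c\ge b$.

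*Proof.* Suppose that $T$ is the first time with $\Delta_T\ge r$. Backward induction with the second inequality in (6) gives
$$\Delta_{T-j}\ge r\gamma^{-j}-\frac b{\gamma-1}\ge d\ge2b\qquad(0\le j\le n+p).$$
The induction cannot reach time $0$, where $\Delta_0=0$. Hence $s=T-n-p$ is positive.

For $s\le t<s+n$, Lemma 2 gives $a_t^\mu\le\Lambda r$. Therefore
$$\theta_t\ge(1-\delta/4n)e^{-\delta/4n}\ge\theta:=1-\delta/2n .$$
Put $\Pi_j=\prod_{i<j}(1-\varepsilon q\cdot u_{s+i})$ and $v_j=\Pi_ju_{s+j}$. By (6), $\Pi_n>0$ and $v_{j+1}\ge\theta\,\mathcal T(v_j)$. Since $v_0\ge e_\mu$, we get $v_j\ge\theta^jy_j\ge(1-\delta/2)y_j$. But $\Pi_{j+1}=\Pi_j-\varepsilon q\cdot v_j$, so
$$\Pi_n=1-\varepsilon\sum_{j<n}q\cdot v_j\le1-(1-\delta/2)(1+\delta)\le0 .$$
This is a contradiction. $\square$

### 3.2 Results

**Theorem 1.** Let $\nu\to\mu$, and let $\rho$ mask $\mu$. There is a constant $C=C(p,\sigma,c)$ such that the following hold.

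1. For every $0<\varepsilon\le1$, $b_c\ge e^{-C/\varepsilon}$.
2. If $\tau_\mu<\infty$ and $(e^{\tau_\mu P})_{\rho\mu}=(e^{\tau_\mu P})_{\mu\mu}$, then $b_c\ge\gamma^{-(\tau_\mu+o(1))/\varepsilon}$ as $\varepsilon\to0$.
3. Every trajectory that retrieves $\mu$ with bias strength $b$ passes through a state with $m^\nu,m^\mu,m^\rho\le Cb\,\varepsilon^{-\ell-2}$.

*Proof.* (1) We have $y_j^\mu\ge1$. Along the path of Lemma 2,
$$y_{j+1}^{w_{i+1}}\ge\min\big(y_j^{w_{i+1}}+(\varepsilon/p)\,y_j^{w_i},\,1\big).$$
Hence $y_j^\omega\ge1$ for $j\ge\ell\lceil p/\varepsilon\rceil$. Lemma 3 applies with $\delta=1$ and $n=(\ell+2)\lceil p/\varepsilon\rceil$.

(2) Fix $0<\tau<\tau_\mu<\tau'$ and let $n_0=\lfloor\tau/\varepsilon\rfloor$. For small $\varepsilon$, the largest component of $A^je_\mu$ is the $\mu$th for all $j\le n_0$. Thus $y_j=A^je_\mu$ in this range, and
$$\varepsilon\sum_{j<n_0}q\cdot y_j=1-y_{n_0}^\mu+y_{n_0}^\rho\ \longrightarrow\ 1-(e^{\tau P})_{\mu\mu}+(e^{\tau P})_{\rho\mu}.$$
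The limit tends to $1$ as $\tau\uparrow\tau_\mu$. The summands are non-decreasing, so extending the sum to $n=\lceil\tau'/\varepsilon\rceil$ multiplies it by at least $\tau'/\tau_\mu$. Lemma 3 therefore applies to this $n$, with some $\delta$ independent of $\varepsilon$. Its bound is at least $\gamma^{-n}$ times a fixed power of $\varepsilon$. Now let $\tau'\downarrow\tau_\mu$.

(3) We may assume $0<b<m_*/4$. Let $t$ be the last time with $\Delta_t<2b$. By (6) and Lemma 2, $m_t^\rho<m_t^\mu\le a_t^\mu\le2\Lambda b$. Finally, $m_t^\nu\le p\,a_t^\mu/\varepsilon$. $\square$

Adding the single edge $2\to3$ to sequence A or B therefore creates a positive critical bias for the branch $1\to2$. Lemma 3 holds for every realization of the common input, so it also covers the Gaussian common input of ref. 6. For a bias below its bound, the distribution of the overlaps never has mass on $m^\mu-m^\rho\ge m_*/2$.

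Part 3 shows that a very weak bias can work only if the network first erases the branching point and both competitors. For a skippable target ($\ell=0$), keeping the largest of these three overlaps above a fixed level requires $b$ at least of order $\varepsilon^2$.

## 4. Retrieval with weak bias input

### 4.1 Theory

We first show that the common input can isolate the leading patterns. Let $y\ge0$ with $\|y\|_2\le1$, and let its maximum $x$ be attained exactly on a proper subset $U$ of the patterns. Define
$$D=x-\max_{w\notin U}y^w,\qquad S=\sum_{w\notin U}y^w,\qquad Q=S/D .$$

**Lemma 4.** Given $k$ and $Q_0$, there is $x_1>0$ with the following property. For all $x_0,\delta>0$ there is $L$ such that every state with $|U|=k$, $x\ge x_0$ and $Q\le Q_0$ is carried by at most $L$ maps $G_\eta$ to a state with the same $U$, $x\ge x_1$ and $Q\le\delta$. Neither $x_1$ nor $L$ depends on $p$.

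*Proof.* Choose $r_0>0$ so that $\Phi'$ is concave on $[-r_0,r_0]$ and $\Phi'(r_0)>1$. Put $x_1=r_0/(k+Q_0)$. While $Q\le Q_0$, we have $\|y\|\le(k+Q_0)x$ and $x\le(1+Q_0)D$. We use two kinds of step.

*If $x<x_1$,* take $\eta=0$. Then $\|y\|\le r_0$, and eq. (3) shows that $x$ grows by a factor of at least $\Phi'(r_0)$. For $v\in U$ and $w\notin U$, the function $H'(s)=\frac12\langle\Phi'(h_{vw}+s)+\Phi'(h_{vw}-s)\rangle$ is even and concave on $|s|\le x+y^w$. It is therefore non-increasing on $[0,x+y^w]$, and $H(s)/s$ is too. By eq. (4), no ratio $y^w/x$ increases. Hence $Q$ does not increase.

*If $x\ge x_1$ and $S>0$,* consider the following functions of $\eta$:
$$\pi_D(\eta)=\frac{D(G_\eta y)}{2D},\qquad \pi_S(\eta)=\frac{S(G_\eta y)}{2S}.$$
Let $v\in U$, let $w$ attain the maximum outside $U$, and let $W$ be an independent uniform variable on $[-1,1]$. By eq. (4), $\pi_D$ is the probability density of $V_{vw}+DW$. By eq. (3), $\pi_S$ is a mixture of the densities of $V_j+y^jW$ for $j\notin U$. With $M=\sigma^2+c^2+\|y\|_2^2$, their second moments satisfy
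$$\int\eta^2\pi_D=M-\tfrac23\big(x^2+xy^w+(y^w)^2\big),\qquad \int\eta^2\pi_S\ge M-\tfrac23(y^w)^2 .$$
These differ by at least $\frac23x_1^2$.

Each of the variables above is a sum of independent symmetric terms with non-positive fourth cumulant. Both fourth moments are thus at most $3M_0^2$, where $M_0=\sigma^2+c^2+1$. The Cauchy–Schwarz inequality gives $(\frac23x_1^2)^2\le6M_0^2\int|\pi_D-\pi_S|$. That is,
$$\int(\pi_D-\pi_S)_+\ge3\kappa,\qquad \kappa=\frac{x_1^4}{81M_0^2}.$$
The set where $\pi_S>(1-\kappa)\pi_D$ contributes at most $\kappa$ to this integral. So does the set $|\eta|>R:=\sqrt{M_0/\kappa}$. Hence some $\eta$ satisfies both $\pi_S\le(1-\kappa)\pi_D$ and $\pi_D\ge\kappa/2R$. This input multiplies $Q$ by at most $1-\kappa$. It leaves a maximum of at least $2D\pi_D\ge\kappa x_1/[R(1+Q_0)]$.

Boundedly many steps of the second kind bring $Q$ below $\delta$. Before and after each of them, boundedly many steps of the first kind bring $x$ up to $x_1$. $\square$

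**Lemma 5.** Given $x_0,Q_0>0$, there is $\varepsilon_0>0$, independent of $p$ and the sequence, with the following property. Let $\varepsilon,b\le\varepsilon_0$ and $b_t=be_\mu$. From any state with $U=\{\mu\}$, $x\ge x_0$ and $Q\le Q_0$, some common input retrieves $\mu$.

*Proof.* Put $x_2=\min(x_1,m_*)/2$, and let $\delta\le1/4$ be small. By Lemma 4 and (C), for small $\varepsilon_0\le\delta^2/2$ we can reach a state with
$$m^\mu\ge x_2,\qquad S\le\delta m^\mu. \tag{7}$$
From then on, take $\eta=0$. With $a=Am$, we have
$$S_a:=\sum_{w\ne\mu}a^w\le(\delta+\delta^2)m^\mu,\qquad z:=a^\mu-S_a\ge(1-2\delta)m^\mu\ge x_2/2 .$$

By symmetry, we may condition eq. (1) on $\xi^\mu=1$. The field $h=\xi\cdot a$ is then at least $z$, and the mean output is $\Phi_b(h)=\frac{1+b}2E(h+c)+\frac{1-b}2E(h-c)$. For $h\ge0$ we have $\Phi_b\ge\Phi$ and $\Phi_b'\le\Phi'$. The next state therefore satisfies
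$$m'^\mu\ge\Phi(z),\qquad S'\le\Phi'(z)S_a .$$
By strict concavity, $z\Phi'(z)\le\vartheta\,\Phi(z)$ for all $z\ge x_2/2$, with some $\vartheta<1$ independent of $\delta$. For small $\delta$ this gives
$$S'/m'^\mu\le\vartheta(\delta+\delta^2)/(1-2\delta)\le\delta .$$
Also $m'^\mu\ge\Phi((1-2\delta)m^\mu)$. For small $\delta$, the iterates of this increasing map rise from $x_2$ to a fixed point close to $m_*$. Thus (7) persists, and eventually $m^\mu-S>m_*/2$. $\square$

Finally, consider the mixed state $x1_U$, with overlap $x$ on each of $k\ge2$ patterns. By eqs. (3) and (4), $G_\eta$ multiplies an infinitesimal difference inside $U$, the common overlap $x$, and an infinitesimal overlap outside $U$ by the respective factors
$$\begin{aligned}\lambda_{\rm in}(\eta)&=\big\langle\Phi'\big(\eta+x(\xi^1+\dots+\xi^{k-2})\big)\big\rangle,\\ \lambda_{\rm mix}(\eta)&=\frac1{4x}\int_{-2x}^{2x}\lambda_{\rm in}(\eta+u)\,du,\\ \lambda_{\rm out}(\eta)&=\tfrac14\big[\lambda_{\rm in}(\eta-2x)+2\lambda_{\rm in}(\eta)+\lambda_{\rm in}(\eta+2x)\big].\end{aligned}$$

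**Lemma 6.** For every $x>0$, some $\eta\in[0,x]$ satisfies $\lambda_{\rm out}<\lambda_{\rm mix}<\lambda_{\rm in}$.

*Proof.* Write $\lambda_{\rm in}(\eta)=\sum_i\alpha_i\Phi'(\eta-ix)$, summed over the integers $i\equiv k\pmod 2$. The binomial weights $\alpha_i$ are even in $i$ and non-increasing in $|i|$. For an integer $j\ge1$ and $u>0$, pairing $i$ with $2j-i$ gives
$$\lambda_{\rm in}(jx-u)-\lambda_{\rm in}(jx+u)=\sum_{i<j}(\alpha_i-\alpha_{2j-i})\big[\Phi'((j-i)x-u)-\Phi'((j-i)x+u)\big]>0. \tag{8}$$
Indeed, all terms are non-negative, and the term $i=2-k$ is positive.

For $\eta\in[0,x]$, eq. (8) gives $\lambda_{\rm in}(2x+\eta)\le\lambda_{\rm in}(2x-\eta)\le\lambda_{\rm in}(\eta)$, with at least one strict inequality. Since $\lambda_{\rm in}$ is even, $\lambda_{\rm out}<\lambda_{\rm in}$ on all of $[0,x]$. The two relatively open sets $\{\lambda_{\rm mix}<\lambda_{\rm in}\}$ and $\{\lambda_{\rm out}<\lambda_{\rm mix}\}$ therefore cover $[0,x]$.

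The first set is non-empty. By eq. (8), the non-constant analytic function $\lambda_{\rm in}$ attains its global maximum in $[0,x]$, and there it exceeds its local average. The second set is non-empty because
$$\int_0^x(\lambda_{\rm mix}-\lambda_{\rm out})\,d\eta=\frac1{4x}\int_0^xu\,\big[\lambda_{\rm in}(2x-u)-\lambda_{\rm in}(2x+u)\big]\,du>0 .$$
Since $[0,x]$ is connected, the two sets intersect. $\square$

### 4.2 Results

Theorem 1(3) suggests a general strategy: erase the state with one pulse, and let the network amplify the bias.

**Theorem 2.** For every sequence and every branch $\nu\to\mu$, we have $\tau_\mu\ge\ln(1+\sqrt2)$. If $0<\tau<\tau_\mu$ and $\varepsilon$ is small enough, then some common input retrieves $\mu$ with the constant bias $b_t=\gamma^{-\tau/\varepsilon}e_\mu$. For $\tau<\ln(1+\sqrt2)$, the bound required on $\varepsilon$ depends only on $\tau$, $\sigma$ and $c$.

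*Proof.* For $w\ne\mu$, let $f_j=(P^j)_{w\mu}$. This is the probability that the random walk from $\mu$, killed on leaving a pattern without successors, is at $w$ at time $j$. The graph has no loops, so $f_j+f_{j+1}\le1$. Also $f_0=0$. For $\tau\le2$, pairing each odd term with the next gives
$$(e^{\tau P})_{w\mu}\le\sum_{j\ \rm odd}(f_j+f_{j+1})\frac{\tau^j}{j!}\le\sinh\tau .$$
Since $(e^{\tau P})_{\mu\mu}\ge1$, the lead of $\mu$ in $e^{\tau P}e_\mu$ is at least $1-\sinh\tau$. This is positive for $\tau<\ln(1+\sqrt2)$.

Now let $b=\gamma^{-\tau/\varepsilon}$ and $\beta=bE(c)$, with $\varepsilon$ so small that $b\le\varepsilon$. Apply one pulse large enough that $\|m\|\le\beta b$. Restart the clock and take $\eta=0$. Since $G_0^0(ce_\mu)=E(c)e_\mu$, eqs. (2) and (5) give
$$m_{j+1}=\gamma Am_j+\beta e_\mu+R_j,\qquad \|R_j\|\le K(\|m_j\|+b)\|m_j\|,$$
$$\|m_{j+1}\|\le(\gamma+Kb)(1+\varepsilon)\|m_j\|+\beta .$$
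The last inequality implies $\|m_j\|=O(\beta\gamma^j)$ for $j\le\tau/\varepsilon$. All implied constants in this proof depend only on $\tau$, $\sigma$ and $c$.

Take $n=\lfloor\tau/\varepsilon\rfloor-j_0$, with $j_0$ fixed, so that $E(c)\gamma^{-j_0-1}\le\beta\gamma^n\le\gamma^{-j_0}$. Using $\|A^j\|\le e^\tau$ for $j\le n$, we find
$$\frac{m_n}{\beta\gamma^n}=\frac{A^nm_0}\beta+\sum_{j<n}\gamma^{-j-1}A^{n-1-j}\Big(e_\mu+\frac{R_j}\beta\Big)=\frac{e^{\tau P}e_\mu}{\gamma-1}+O(\gamma^{-j_0})+o(1).$$
The term $o(1)$ vanishes as $\varepsilon\to0$, uniformly in the sequence, because $\|P\|\le1$.

Choose $j_0$, and then $\varepsilon$, so that the error is less than a quarter of the lead of $\mu$ in the main term. Then $m_n$ satisfies the hypotheses of Lemma 5. The constants $x_0$ and $Q_0$ depend only on $\tau$, $\sigma$, $c$ and a lower bound for that lead. Both remaining claims follow. $\square$

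**Corollary 1.** Under the hypotheses of Theorem 1(2), $b_c=\gamma^{-(\tau_\mu+o(1))/\varepsilon}$. Moreover,
$$\lim_{\varepsilon\to0}\ \varepsilon\ln\big(\sup b_c\big)=-\ln(1+\sqrt2)\,\ln\gamma ,$$
where the supremum is over all $p$, all sequences and all branches.

*Proof.* The first claim and the upper bound on the supremum follow from Theorems 1 and 2. For the lower bound, take the branch $1\to2$ in the sequence
$$1\to2,\qquad1\to3,\qquad2\to3,\qquad3\to4,\qquad4\to3 .$$
Pattern 3 masks pattern 2, and $e^{\tau P}e_2=(0,\,1,\,\sinh\tau,\,\cosh\tau-1)$. Pattern 3 is the first to catch up, at $\tau_2=\ln(1+\sqrt2)$. $\square$

For sequence A with the added edge $2\to3$, we have $e^{\tau P}e_2=e_2+\tau e_3$. The branch $1\to2$ then has $b_c=\gamma^{-(1+o(1))/\varepsilon}$.

Next we show that the threshold disappears at symmetric points.

**Theorem 3.** Fix a sequence and a branch $\nu\to\mu$ with $\nu$ symmetric. For every sufficiently small $\varepsilon$, $b_c=0$. More precisely, for each such $\varepsilon$ and every sufficiently small $b>0$, some common input retrieves $\mu$ with the constant bias $be_\mu$.

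*Proof.* Let $U$ be the set of the $k$ successors of $\nu$. The rows of $P$ indexed by $U$ are identical, so without bias the overlaps in $U$ remain equal. Constants in this proof may depend on the sequence.

*Step 1: putting $U$ in the lead without bias.* Call a non-zero vector $y\ge0$ *accessible* if, for every $\delta>0$, there is $r\in(0,\delta)$ such that for all small $\varepsilon$ a finite common input takes $e_\nu$ to within $\delta r$ of $ry$. Non-zero limits of accessible vectors are accessible. One large pulse shows that $e_\nu$ is accessible. Two further operations preserve accessibility.

(a) $y\mapsto e^{\tau P}y$. Apply $n=\lfloor\tau/2\varepsilon\rfloor$ steps with $\Phi'(\eta)=1/\gamma$, and then $n$ steps with $\eta=0$. The accumulated gains $\Gamma_j=\prod_{i<j}\Phi'(\eta^i)$ satisfy $\Gamma_{2n}=1$ and $\sum_j\Gamma_j\le2\gamma/(\gamma-1)$. By eq. (5), the vectors $z_j=m_j/\Gamma_j$ obey $z_{j+1}=Az_j+O(\Gamma_j\|z_j\|^2)$. For small $r$, induction gives $\|z_j\|=O(r)$ and $z_{2n}=A^{2n}z_0+O(r^2)$. Finally, $A^{2n}\to e^{\tau P}$.

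(b) $y\mapsto(\tanh\lambda y^w)_w$, for $\lambda>0$. Apply one pulse $\eta=\lambda\sigma^2/r$. As $r\to0$, the Gaussian tail gives
$$\frac{1-\Phi(\eta+ru)}{1-\Phi(\eta)}\to e^{-\lambda u},$$
locally uniformly in $u$. The new overlaps, divided by $1-\Phi(\eta)$, are therefore arbitrarily close to
$$-\langle\xi^we^{-\lambda\xi\cdot y}\rangle=\tanh(\lambda y^w)\prod_v\cosh(\lambda y^v).$$

The components of $e^{\tau P}e_\nu$ are at least $1$ at $\nu$, at least $\tau/k$ on $U$, and $O(\tau^2)$ elsewhere. Taking $\lambda=\tau^{-3/2}$ and $\tau\to0$ shows that $y=e_\nu+1_U$ is accessible. Because $\nu$ is symmetric, $(Py)^\nu=0$, whereas $Py\ge1/k$ on $U$. For small $\tau>0$, the accessible vector $e^{\tau P}y$ thus attains its maximum exactly on $U$.

We can therefore reach a state that satisfies the hypotheses of Lemma 4, with $x_0$ and $Q_0$ independent of $\varepsilon$.

*Step 2: reaching the mixed state.* Fix a small $\delta\le1/2$. By Lemma 4 and (C), for all small $\varepsilon$ we can reach a state with a common overlap $x\ge x_1/2$ on $U$ and total overlap $S\le\delta x/2$ outside $U$.

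Fix $\varepsilon$, and run the same finite input with the bias $be_\mu$. The final state is continuous in $b$. If $k=1$, Lemma 5 now finishes the proof. If $k\ge2$, eqs. (2) and (4) show that the overlaps in $U\setminus\{\mu\}$ keep a common value $x$, and that $m^\mu=x+\Delta$ with $\Delta>0$. For small $b$,
$$x\ge x_1/3,\qquad0<\Delta\le\delta x,\qquad S\le\delta x .$$

*Step 3: amplifying $\Delta$.* While $\Delta,S\le\delta x$, we use inputs $\eta\in[0,x]$. We have $\|m\|\le(k+1)x$. For $b\le1-\gamma^{-1/2}$, eqs. (2) and (3) give
$$x'\ge\gamma^{-1/2}\,\Phi'\big((2k+3)x\big)\,x .$$
The right-hand side exceeds $x$ for small $x$ and is positive on $(0,1]$. Hence $x$ stays above some $x_3>0$ that is independent of $\delta$, $\varepsilon$ and $b$.

By Lemma 6 and compactness, there is $\kappa>0$ such that every $x\in[x_3,1]$ admits an $\eta\in[0,x]$ with
$$\lambda_{\rm in}\ge(1+2\kappa)\lambda_{\rm mix},\qquad\lambda_{\rm out}\le(1-2\kappa)\lambda_{\rm mix}.$$
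We use this input. The matrix $A$ leaves $\Delta$ unchanged, since the rows of $P$ in $U$ agree. For $\varepsilon,b\le\delta$, eqs. (2)–(4) give
$$x'=\lambda_{\rm mix}x+O(\delta),\qquad\Delta'\ge(\lambda_{\rm in}-O(\delta))\Delta,\qquad S'\le(\lambda_{\rm out}+O(\delta))(S+\varepsilon\|m\|).$$
Both $x$ and $\lambda_{\rm mix}$ are bounded below. If $\delta$ was chosen small enough, it follows that
$$\frac{\Delta'}{x'}\ge(1+\kappa)\frac\Delta x,\qquad\frac{S'}{x'}\le(1-\kappa)\Big(\frac Sx+(k+1)\varepsilon\Big).$$

For $(k+1)\varepsilon\le\kappa\delta$, the bound $S\le\delta x$ persists, and $\Delta/x$ grows until it exceeds $\delta$. At that time $\mu$ is the unique leader, with $m^\mu\ge x_3$ and $Q\le k/\delta$. Lemma 5 applies with an $\varepsilon_0$ that does not depend on $b$. $\square$

Theorem 3 covers every transition of sequences A and B. Together with Theorems 1 and 2, it gives an exact criterion for targets that have a single predecessor.

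**Corollary 2.** Let the sequence be strongly connected, let $\nu$ lie on no cycle of length two, and let $\nu$ be the only predecessor of $\mu$. For small $\varepsilon$, $b_c=0$ if and only if no successor of $\nu$ has a second predecessor. Otherwise $\ln(1/b_c)=\Theta(1/\varepsilon)$.

*Proof.* If no successor has a second predecessor, then $\nu$ is symmetric. A successor that has one masks $\mu$, by strong connectivity. $\square$

## 5. Conclusion

We bounded the bias input needed to retrieve a branch in the macroscopic dynamics of the model of ref. 6. For small $\varepsilon$, breaking the symmetry is enough at symmetric branching points. A masked branch has a positive critical bias that no common input can remove. The worst case over all sequences is $\gamma^{-(\ln(1+\sqrt2)+o(1))/\varepsilon}$.

These results take $N\to\infty$ first, and the lower bound uses the non-negativity of the bias overlaps. For branches that are neither masked nor at a symmetric point, we have proved only the upper bound. At the parameters of ref. 6, where $\varepsilon=0.1$, the factor $\gamma^{-\ln(1+\sqrt2)/\varepsilon}$ is about $3\times10^{-8}$. This is far below the fluctuations at $N=10^5$, so we do not expect the threshold itself to be visible in simulations of that size.

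The results also bear on how a song with optional notes could be stored. With one pattern per note, a very weak bias can select an optional note only after the network has erased the branching point. If an extra pattern is inserted on every edge, every point becomes symmetric. By Theorem 3, each transition can then be retrieved with an arbitrarily weak bias when $\varepsilon$ is small.
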